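# The Price of State Feedback for Linear Quadratic Forward-Backward Stochastic Systems with Random Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar linear quadratic control of fully coupled forward-backward stochastic differential equations with random jumps (FBSDEJs). The coefficients are constant and monotone, and the convex cost charges the control and both martingale integrands. A Borel feedback of the current state is *determinate* if its closed loop is solvable and has at most one solution from every initial time and forward state. For unconstrained controls and generic coefficients, with or without jumps, the costs of all determinate feedbacks are bounded away from the optimal cost. On open sets of coefficients the ratio exceeds any prescribed number, also for the nonconvex control domain $\mathbf Z$. In contrast, consider unconstrained pure-jump systems in which the jump size is controlled and the forward state moves autonomously between jumps. There the gap is zero, although generically no determinate feedback is optimal. A small Brownian coefficient $\mu$ then generically creates a gap of exact order $|\mu|$.

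## 1. Introduction

### 1.1. Basic Notations

Fix $T>0$. We work on the canonical space of a one-dimensional Brownian motion $W$ and an independent unit-rate Poisson process $N$, with the usual filtration $\{\mathcal F_t\}$. Put $\widetilde N(t)=N(t)-t$. This is the setting of Shi [1] when the characteristic measure is a unit point mass.

The symbol $\|\cdot\|$ denotes the norm of $L^2(\mathbf P)$ for random variables and of $L^2(dt\otimes\mathbf P)$ for processes, and $\operatorname{sd}$ denotes standard deviation. The positive constant $K$ may change from line to line. All solutions are square integrable.

### 1.2. Formulation of the Problems and Basic Assumptions

Write $X=(x,y)^\top$ and $w(t)=(x(t-),y(t-),z(t),c(t),u(t))^\top$. For row vectors $b,\sigma,g,f\in\mathbf R^5$, consider the scalar system of [1, Section 4]:

$$
\begin{aligned}
dx&=bw\,dt+\sigma w\,dW+gw\,d\widetilde N, & x(0)&=1,\\
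-dy&=fw\,dt-z\,dW-c\,d\widetilde N, & y(T)&=hx(T),
\end{aligned}\tag{1.1}
$$

with the cost functional

$$
J(u)=\frac12\mathbb E\Big[\int_0^T\sum_{i=1}^5l_iw_i^2\,dt+\phi x(T)^2+\gamma y(0)^2\Big].\tag{1.2}
$$

Any nonzero initial state reduces to $x(0)=1$ by scaling. Let $\mathbf p\in\mathbf R^{28}$ collect the constants in (1.1) and (1.2). Let $\mathcal P$ be the set of $\mathbf p$ satisfying the following assumptions.

**(A1)** *We have $h>0$, and for some $\beta_1>0$,*
$$-x\,fw+y\,bw+z\,\sigma w+c\,gw\le-\beta_1x^2\qquad\text{for all }w=(x,y,z,c,0)^\top.$$

**(A2)** *We have $l_1,l_2,\phi,\gamma\ge0$ and $l_3,l_4,l_5>0$.*

The set $\mathcal P$ is convex and has nonempty interior. Assumption (A1) is the monotonicity condition of [1]. By Wu [2], it makes (1.1) uniquely solvable on each $[t,T]$, for any initial value $x(t)\in\mathbf R$, any control $u\in L^2$, and any terminal condition $y(T)=hx(T)+e$ with $e\in L^2$. Itô's formula for $xy$ and the usual SDE and BSDE estimates give, uniformly in $t$,

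$$
\mathbb E\sup_{[t,T]}|X|^2+\|z\|^2+\|c\|^2\le K_0\big(x(t)^2+\|u\|^2+\|e\|^2\big).\tag{1.3}
$$

Let $\mathbf U\subseteq\mathbf R$ be nonempty.

**Problem C.** Minimize $J$ over predictable, square integrable, $\mathbf U$-valued controls. Denote the infimum by $J^*_{\mathbf U}$.

A *state feedback* is any Borel map $\kappa:[0,T]\times\mathbf R^4\to\mathbf U$. A *closed-loop solution from $(t,\xi)$* is a solution of (1.1) on $[t,T]$ with $x(t)=\xi$, adapted to the noise increments after $t$, such that
$$u(s)=\kappa(s,x(s-),y(s-),z(s),c(s))\quad\text{a.e., a.s.}$$
We call $\kappa$ *determinate* if there is at most one such solution from every $(t,\xi)\in[0,T)\times\mathbf R$, and there is one from $(0,1)$. No continuity, growth or stability is required.

**Problem F.** Minimize $J$ over determinate state feedbacks. Denote the infimum by $J^{\rm fb}_{\mathbf U}$.

We omit the subscript when $\mathbf U=\mathbf R$.

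### 1.3. Earlier Work and Contributions of the Paper

Shi [1] studied necessary conditions for controlled FBSDEJs and used (1.1) as the main example. That example ends by leaving open the state feedback form of the optimal control, even without jumps. We give lower bounds on what any determinate feedback can achieve.

For Brownian systems, representations of the optimal control are known. Lim and Zhou [3] obtained one for backward equations, in terms of the past of the state. Hu, Ji and Xue [4, Corollary 3.3 and Remark 3.4] treated the fully coupled case. Under an invertibility condition, their optimal control is a function of the current pair $(x,y)$.

Such a representation need not determine the trajectory. Consider

$$
dx=x\,dW,\qquad -dy=u\,dt-z\,dW-c\,d\widetilde N,\qquad y(T)=x(T),\tag{1.4}
$$

with $2J=\|z\|^2+\|c\|^2+\|u\|^2$. The optimal control satisfies $u=(y-x)/(T-t)$, as shown in Section 3. But adding any multiple of $T-t$ to $y$ gives another closed-loop solution, and the costs of these solutions are unbounded. This is why we require determinacy.

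Wang, Yong and Zhou [5] showed that forward-backward control problems are generally time-inconsistent, and studied equilibrium strategies. In monetary economics, Woodford [6] and Giannoni and Woodford [7] studied the benefits of history dependence and rules that determine a unique equilibrium. These works do not give a lower bound for Problem F. The obstacle is that a nonlinear controller may store its past in the state. Signalling through the state goes back to Witsenhausen [8] and Bismut [9]. Mitter and Sahai [10] showed that it can beat linear control by an unbounded factor.

We prove that for generic systems (1.1) no signalling scheme closes the gap, and that the relative loss is unbounded. We also find a class with controlled jumps in which signalling does close the gap, and we determine the order at which Brownian noise reopens it. To our knowledge these results are new, including the case without jumps.

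Three ideas are borrowed:

- Treating $(z,c)$ as controls follows [1, 11, 12].
- Comparing two copies of a one-dimensional process when they meet follows Hobson [13] and Lowther [14].
- Folding a line into the plane, so that one number carries two, goes back to Shannon [15].

Section 2 states the results. Sections 3, 4 and 5 prove the three theorems, and Section 6 discusses their scope.

## 2. The Main Results and Some Consequences

We distinguish two convex subfamilies of $\mathcal P$.

- The *jump-free systems* $\mathcal P_0$ satisfy $g=0$ and $b_4=\sigma_4=f_4=0$.
- The *counting systems* $\mathcal P_c$ satisfy $\sigma=0$, $b_3=g_3=f_3=0$, and $b_i=g_i$ for $i\ge2$. Their forward equation is $dx=\beta x\,dt+gw\,dN$, where $\beta=b_1-g_1$.

A property is *generic* in one of these families if it holds outside the zero set of a function that is real analytic near the family and not identically zero on it. It then holds on a relatively open dense subset of full relative Lebesgue measure.

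**Theorem 2.1.** *For generic $\mathbf p\in\mathcal P$, and also for generic $\mathbf p\in\mathcal P_0$,*
$$J^{\rm fb}>J^*.$$
*For such $\mathbf p$ and all sufficiently small $\lambda>0$, we also have $J^{\rm fb}_{\mathbf U}>J^*_{\mathbf U}$ for every $\mathbf U\supseteq\lambda\mathbf Z$.*

For $\mathbf p\in\mathcal P_c$, let $\mathbf p^\mu$ be obtained by setting $\sigma_1=f_3=\mu$. This leaves the form in (A1) unchanged, so $\mathbf p^\mu\in\mathcal P$.

**Theorem 2.2.** *Let $\mathbf p\in\mathcal P_c$ with $g_5\neq0$, and let $\mathbf U=\mathbf R$.*

*(i) For all sufficiently small $|\mu|$,*
$$J^{\rm fb}(\mathbf p^\mu)-J^*(\mathbf p^\mu)\le K|\mu|.$$
*In particular, $J^{\rm fb}(\mathbf p)=J^*(\mathbf p)$.*

*(ii) For generic $\mathbf p\in\mathcal P_c$, no determinate feedback attains $J^*(\mathbf p)$, and for all sufficiently small $|\mu|$,*
$$J^{\rm fb}(\mathbf p^\mu)-J^*(\mathbf p^\mu)\ge K^{-1}|\mu|.$$

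To see how large the loss can be, take $T=1$ and fix $\sigma_1\in\mathbf R$ and $g_1>-1$ with $\nu:=\sigma_1^2+g_1^2>0$. Let $\mathbf p_\varepsilon\in\mathcal P$ describe the problem

$$
\begin{gathered}
dx=x(t-)(\sigma_1dW+g_1d\widetilde N),\\
-dy=(x+\sigma_1z+g_1c+u)dt-z\,dW-c\,d\widetilde N,\qquad y(1)=x(1),\\
2J=\|z\|^2+\|c\|^2+\varepsilon\|u\|^2 .
\end{gathered}\tag{2.1}
$$

This lies in the special class (4.19) of [1].

**Theorem 2.3.** *There is $K=K(\sigma_1,g_1)$ such that the following hold for all sufficiently small $\varepsilon>0$ and every $\mathbf U\supseteq\mathbf Z$.*

*(i) At $\mathbf p_\varepsilon$,*
$$J^*_{\mathbf U}=\big(\tfrac12\nu e^\nu+o(1)\big)\,\varepsilon\log\frac1\varepsilon,\qquad K^{-1}\sqrt\varepsilon\le J^{\rm fb}_{\mathbf U}\le K\sqrt\varepsilon .$$

*(ii) If $\sigma_1\ne0$, then $J^{\rm fb}_{\mathbf U}\ge K^{-1}\sqrt\varepsilon$ throughout a neighborhood of $\mathbf p_\varepsilon$ in $\mathcal P$.*

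*(iii) For any $\sigma_1$, throughout a neighborhood of $\mathbf p_\varepsilon$ in $\mathcal P$, every determinate feedback that is affine in the state costs at least $K^{-1}\sqrt\varepsilon$.*

These neighborhoods contain fully coupled systems with the control in every coefficient.

**Corollary 2.4.** *Let $T=1$ and $M>1$.*

*(i) On a nonempty open subset of $\mathbf R^{28}$ contained in $\mathcal P$, we have $J^{\rm fb}_{\mathbf U}\ge MJ^*_{\mathbf U}$ for all $\mathbf U\supseteq\mathbf Z$.*

*(ii) There is a counting system for which $J^{\rm fb}=J^*$, but every determinate affine feedback costs at least $MJ^*$.*

*Proof.* The value $J^*_{\mathbf Z}$ is upper semicontinuous in $\mathbf p$, being an infimum of continuous functions (see Step 2 of Section 3). Hence (i) follows from Theorem 2.3(i),(ii) with small $\varepsilon$. For (ii), take $\sigma_1=0$, $g_1=1$ and small $\varepsilon$. Give $b_5=g_5$ a sufficiently small nonzero value, and apply Theorems 2.2(i) and 2.3(i),(iii). ∎

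## 3. Problem Reduction and the Proof of Theorem 2.1

**Step 1** (*determinacy confines the state to a graph*).

**Lemma 3.1.** *Let $X$ be the state under a determinate feedback $\kappa$. There is an event $\Omega_0$ of probability one such that, for all $\omega,\omega'\in\Omega_0$ and all $t<T$,*
$$x(t,\omega)=x(t,\omega')\ \Longrightarrow\ y(t,\omega)=y(t,\omega').\tag{3.1}$$
*For each fixed $t$, we have $y(t)=\theta_t(x(t))$ a.s. for a Borel function $\theta_t$. If $\kappa$ is affine in the state, $\theta_t$ can be taken affine.*

*Proof.* Let $\omega\otimes_t\omega'$ be the path that follows $\omega$ until $t$ and then follows the increments of $\omega'$. For an integrable Borel function $R:\Omega\to[0,\infty]$, put $R_t(\omega)=\mathbb E R(\omega\otimes_t\cdot)$. This is a version of $\mathbb E[R\mid\mathcal F_t]$.

We claim that its paths are a.s. finite and càdlàg. This is clear if $R$ is a bounded continuous function of finitely many coordinates. The property passes to integrable increasing limits $R^n\uparrow R$: indeed $R^n_t\uparrow R_t$ everywhere, and by Doob's inequality a subsequence converges uniformly a.s. The monotone class theorem proves the claim.

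Take a version of $w$ that is predictable for the uncompleted filtration. Choose elementary processes $w^n$ for that filtration with $\sum_n\|w^n-w\|^2<\infty$. Inserting $w^n$ into the right sides of (1.1) and integrating from $X(0)$ defines $X^n$ path by path. Use the version $X=\limsup X^n$, whose value at $t$ depends only on the path up to $t$. Set

$$R=\sum_n\Big(\int_0^T|w^n-w|^2dt+\sup_{[0,T]}|X^n-X|^2\Big).$$

Redefine $R=\infty$ on a Borel null set outside which $X^n\to X$ uniformly, the terminal condition holds, and both $(w_1,w_2)^\top=X$ and the feedback relation hold for a.e. time. Then $\mathbb ER<\infty$. Let $\Omega_0$ be an event of probability one on which $R_t<\infty$ for all $t$.

Fix $\omega\in\Omega_0$ and $t<T$. On $(t,T]$ the processes $w^n(\omega\otimes_t\cdot)$ are elementary. Since $R_t(\omega)<\infty$, they converge in $L^2$, and their integrals converge to the increments of $X(\omega\otimes_t\cdot)$. Hence $w(\omega\otimes_t\cdot)$ is a closed-loop solution from $(t,x(t,\omega))$, whose backward component starts at $y(t,\omega)$. Uniqueness gives (3.1).

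For fixed $t$, take two copies that are conditionally independent given $x(t)$. By (3.1) they have the same $y(t)$, so $y(t)$ is a Borel function of $x(t)$. If $\kappa$ is affine, the initial values $X(t)$ of closed-loop solutions on $[t,T]$ form an affine set that meets each vertical line at most once. ∎

Note that (3.1) applies under any coupling of two copies of the noise.

**Step 2** (*problem reduction*). Let $\mathbf U=\mathbf R$, and regard $v=(z,c,u)^\top$ as the control of the forward equation

$$dX=(A_0X+B_0v)dt+(A_1X+B_1v)dW+(A_2X(t-)+B_2v)d\widetilde N,\tag{3.2}$$

whose matrices are read off from (1.1). On $[t,T]$, with $x(t)=0$ and $u=0$, let $\mathcal T_t$ be the bounded operator
$$(y(t),z,c)\longmapsto y(T)-hx(T).$$
It is invertible for $\mathbf p\in\mathcal P$. By the existence and uniqueness theorem for BSDEs with jumps [16], it is also invertible when $\mathbf p$ is *decoupled*, meaning $b_i=\sigma_i=g_i=0$ for $i=2,3,4$.

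Inversion of bounded operators is analytic. So the solution operator of (3.2) is analytic in $\mathbf p$, and so is that of (1.1) wherever $\mathcal T_t$ is invertible.

Given $x(t)=\xi$, write $y(t)=\alpha\xi+\langle\ell,u\rangle$. Write the cost on $[t,T]$, without the $\gamma$ term, as
$$\tfrac12\langle Hu,u\rangle+\xi\langle n,u\rangle+\tfrac12n_0\xi^2.$$
Under (A2) we have $H\ge l_5$. In particular, Problem C has a unique minimizer $\bar u$, analytic in $\mathbf p$, and

$$\tfrac12l_5\|u-\bar u\|^2\le J(u)-J^*\le K\|u-\bar u\|^2.\tag{3.3}$$

Put $\Sigma(t)=\langle\ell,H^{-1}\ell\rangle$. If $\Sigma(t)\neq0$, the least cost subject to $X(t)=(\xi,\eta)^\top$ is $V(t,X)=\frac12X^\top P(t)X$, where

$$X^\top P(t)X=\big(n_0-\langle n,H^{-1}n\rangle\big)\xi^2+\frac{\big(\eta-\alpha\xi+\xi\langle\ell,H^{-1}n\rangle\big)^2}{\Sigma(t)}.\tag{3.4}$$

Call $\mathbf p$ *regular* if (A2) holds, $\mathcal T_0$ and $\mathcal T_{T/2}$ are invertible, and $\Sigma(0)\Sigma(T/2)\ne0$.

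Let $\mathbf p$ be regular. By the shifting argument of Step 1, the conditional cost after $T/2$ is at least $V(T/2,X(T/2))$. Equality is attained by pasting in the minimizers, which are linear in $X(T/2)$. On $[0,T/2]$ we therefore have an ordinary linear quadratic problem. Completion of squares gives $\bar v=\Theta\bar X$, where

$$
\begin{gathered}
R_P=\operatorname{diag}(l_3,l_4,l_5)+\sum_{i=1}^2B_i^\top PB_i,\qquad
\Theta=-R_P^{-1}\Big(B_0^\top P+\sum_{i=1}^2B_i^\top PA_i\Big),\\
\dot P+PA_0+A_0^\top P+\sum_{i=1}^2A_i^\top PA_i+\operatorname{diag}(l_1,l_2)=\Theta^\top R_P\Theta .
\end{gathered}
$$

A local solution of this Riccati equation is a value matrix. It is therefore nonnegative and bounded by the cost of $v=0$, and extends to $[0,T/2]$. The optimal state satisfies

$$
\begin{gathered}
\bar X(0)=X_0:=\Big(1,\ -\frac{P_{12}(0)}{P_{22}(0)+\gamma}\Big)^{\!\top},\\
d\bar X=A(t)\bar X\,dt+S(t)\bar X\,dW\ \text{ between jumps},\qquad
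\bar X(t)=D(t)\bar X(t-)\ \text{ at jumps}.
\end{gathered}\tag{3.5}
$$

The matrices $A,S,D$ are smooth. Their values and derivatives at $0$, and $X_0$, are rational functions of $(\mathbf p,P(0))$ whose denominators do not vanish at regular points.

**Step 3** (*a test for genericity*).

**Lemma 3.2.** *Let $\mathcal Q$ be $\mathcal P$, $\mathcal P_0$ or $\mathcal P_c$. Let $\Psi$ be a polynomial in $X_0$ and the values and derivatives of $A,S,D$ at $0$. Suppose $\Psi\ne0$ at a regular decoupled point $\mathbf p^*$ of the affine hull of $\mathcal Q$. Then generic $\mathbf p\in\mathcal Q$ is regular and has $\Psi\ne0$.*

*Proof.* Multiply the numerator of $\Psi$ by $\Sigma(T/2)$ and by a sufficiently high power of $\Sigma(0)$. By (3.4), the result $\Xi$ is analytic on the open set where $\mathcal T_t$ and $H$ are invertible for $t=0,T/2$. On $\mathcal Q$, the condition $\Xi\ne0$ implies both conclusions.

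The family $\mathcal Q$ contains a decoupled point: take $f_1=h=1$ and all other coefficients of (1.1) zero. The open set above contains $\mathcal Q$ and the segment from this point to $\mathbf p^*$. If $\Xi$ vanished on $\mathcal Q$, the identity theorem in its affine hull would give $\Xi(\mathbf p^*)=0$, a contradiction. ∎

Our test points come from one computation. Suppose $x$ solves an autonomous linear equation, and $m$ is a martingale equal to a deterministic function times $x$. Let

$$dy=-u\,dt+z\,dW+c\,d\widetilde N,\qquad y(T)=m(T),\qquad 2J=\|z\|^2+\|c\|^2+\|u\|^2.$$

On $[t,T]$, the mean of $u$ must have integral $y(t)-m(t)$, and it does not affect $(z,c)$. The centered part of $u$ solves a problem independent of $y(t)$. So this point is regular, and $V=(y-m)^2/(2(T-t))+V_0(t)m^2$ for some function $V_0$. With $\rho(t)=1/(1+T-t)$, minimizing the Hamiltonian gives

$$y(0)=m(0),\qquad u=\frac{y-m}{T-t},\qquad dy=-u\,dt+\rho\,dm,\qquad du=-\rho\,dm.\tag{3.6}$$

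**Step 4** (*the crossing inequality*). Take two independent copies of the noise, with primes marking the second. For an interval $I\subset[0,T)$, let $E_I$ be the event that neither Poisson process jumps in $I$. Define the crossing depth

$$\Delta_I(X,X')=1_{E_I}\Big[\min\Big\{\max_I(x-x'),\ \max_I(x'-x),\ \min_I|y-y'|\Big\}\Big]^+.$$

If it is positive, then $x$ and $x'$ meet at a time when $y\ne y'$. By (3.1), it vanishes a.s. under any determinate feedback. It is also $1$-Lipschitz in each path for the supremum norm. Hence, by (1.3) and (3.3), every determinate feedback satisfies

$$\mathbb E\,\Delta_I(\bar X,\bar X')^2\le4\,\mathbb E\sup|X-\bar X|^2\le\frac{8K_0}{l_5}\big(J(u)-J^*\big).\tag{3.7}$$

**Step 5** (*optimal trajectories cross*). Let $\mathbf p\in\mathcal P$ be regular, and suppose that, at time $0$,

$$\Psi_1:=(SX_0)_1\det\big[SX_0,\ (\dot S+SA-AS)X_0\big]\ne0.$$

Let $Y$ solve (3.5) with the jumps omitted, and let $\Phi$ be the fundamental matrix of $A-\frac12S^2$. By the support theorem [17] and localization, the support of $Y(s)$ contains the time-$s$ value of every solution of
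$$\dot Y=(A-\tfrac12S^2+\psi S)Y,\qquad Y(0)=X_0,$$
with $\psi$ a smooth scalar function. Concentrating $\psi$ near $0$ and near $s$, we see that the support contains

$$e^{r_2S(s)}\Phi(s)e^{r_1S(0)}X_0,\qquad r_1,r_2\in\mathbf R.$$

The Jacobian of this map at $r=0$ is
$$\det\Phi(s)\,\det\big[S(0)X_0,\ \Phi(s)^{-1}S(s)\Phi(s)X_0\big]=s\det\big[SX_0,(\dot S+SA-AS)X_0\big]+O(s^2).$$
So for small $s>0$ the support contains an open set, and the first row of $S(s)$ is nonzero. Choose $p,p'$ in this open set with $p_1=p_1'$, $p_2\ne p_2'$ and $(S(s)p)_1\ne0$.

Start independent copies of $Y$ from $p$ and $p'$ at time $s$. The difference of their first coordinates is an Itô process starting at zero, with continuous coefficients and nonzero initial volatility. By time change and the law of the iterated logarithm, it takes both signs immediately. Thus, for a short interval $I=[s,s']\subset[0,T/2]$, the depth is positive with positive probability.

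The flow is linear, hence continuous in the starting point, so the same holds for starting points near $p$ and $p'$. The Markov property and the independence of the Poisson processes now give $\mathbb E\Delta_I(\bar X,\bar X')^2>0$. By (3.7), $J^{\rm fb}>J^*$.

It remains to test $\Psi_1$. For (1.4), formula (3.6) gives

$$X_0=\binom11,\qquad S=\begin{pmatrix}1&0\\ \rho&0\end{pmatrix},\qquad A=\frac1{T-t}\begin{pmatrix}0&0\\1&-1\end{pmatrix},\qquad \Psi_1=\rho(0)^2-\rho(0)\ne0.$$

Setting $f_1=r$ and $b_2=\sigma_3=-r$ moves this point into $\mathcal P_0$ for every $r\ge1$. So it lies in the affine hulls of $\mathcal P_0$ and $\mathcal P$, and Lemma 3.2 applies to both.

Finally, let $\mathbf U\supseteq\lambda\mathbf Z$. Rounding $\bar u$ and using (3.3) gives $J^*_{\mathbf U}\le J^*+K\lambda^2$, whereas $J^{\rm fb}_{\mathbf U}\ge J^{\rm fb}$. This proves Theorem 2.1. ∎

## 4. Controlled Jumps and the Proof of Theorem 2.2

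Since $g_5\ne0$, we may use the jump size $G=gw$ as the control. At $\mathbf p^\mu$,

$$dx=\beta x\,dt+\mu x\,dW+G\,dN,\qquad u=(G-g_1x-g_2y-g_4c)/g_5.\tag{4.1}$$

In terms of $G$ the system is decoupled, and the cost is quadratic with Hessian bounded uniformly for $|\mu|\le1$. The optimal solution is analytic in $\mu$. Writing $\bar G$ for the optimal jump size at $\mu=0$, we obtain, for small $|\mu|$,

$$J(G)-J^*(\mathbf p^\mu)\le K\big(\|G-\bar G\|^2+\mu^2\big).\tag{4.2}$$

**Step 1** (*coordinates with bounded coefficients*). The matrix $P(t)$ is singular at $T$, so we first change coordinates.

Let $\mu=0$. In the reduced problem, replace the terminal constraint by the penalty $\frac j2\mathbb E(y(T)-hx(T))^2$ with $j\ge1$, and leave $y(0)$ free. The minimizer $w^j$ has cost at most $J^*$ and terminal defect $O(j^{-1/2})$ in $L^2$. By (1.3) and (3.3), $G^j:=gw^j\to\bar G$ in $L^2$.

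The penalized value $V(t,x,y)$ is a nonnegative quadratic form, smooth in $t\in[0,T]$. The optimal $z$ is zero, since $z$ occurs only in $z\,dW$ and in the cost. With $z=0$ and $u$ given by (4.1), define the quadratic form
$$\Lambda(x,y,c,G,q)=\tfrac12\sum_il_iw_i^2-(fw+c)q.$$
The Bellman equation is

$$V_t+\beta xV_x-V+\min_{c,G}\big\{\Lambda(x,y,c,G,V_y)+V(t,x+G,y+c)\big\}=0.\tag{4.3}$$

Put $q=V_y$. We claim that, uniformly in $j$ and $t$, the minimizer in (4.3) satisfies

$$|y|+|c|+|G|\le K(|x|+|q|).\tag{4.4}$$

Estimate (1.3) gives $V\ge K^{-1}y^2-Kx^2$. The control $G=0$ provides a value $y_*$ with $|y_*|\le K|x|$ and $V(t,x,y_*)\le Kx^2$. By convexity,
$$V(t,x,y)\le V(t,x,y_*)+q(y-y_*),$$
which gives the bound on $y$. Next, compare the minimizer in (4.3) with $(c,G)=(-y,-x)$. Since $V\ge0$ and $l_4,l_5>0$, this bounds $(c,u)$, and (4.4) follows.

The first-order condition in $c$ shows that the value of $q$ just after a jump is $-\Lambda_c$. Differentiating (4.3) in $y$ shows that $\dot q=q+\Lambda_c-\Lambda_y$ between jumps. By (4.4), the pair $(x^j,q^j)$ therefore solves a linear equation whose coefficients are bounded uniformly in $j$. Its initial value is $(1,q_0)$, and $q_0=-\gamma y^j(0)$ is also uniformly bounded.

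Let $\Gamma(t)$ be the fundamental matrix of this equation between jumps, and put $Z=\Gamma^{-1}(x^j,q^j)^\top$. Then $Z$ is constant between jumps, and $Z_1=e^{-\beta t}x^j$. At a jump, $Z(t)=M(t)Z(t-)$, where $M$ is deterministic and $|M|\le M_*$ uniformly in $j$. Moreover,

$$G^j(t)=e^{\beta t}\big[(M(t)Z(t-))_1-Z_1(t-)\big].\tag{4.5}$$

**Step 2** (*storing two numbers in one*). Let $\delta>0$ be small and $|\mu|\le\delta^2$. Choose $j$ with $\|G^j-\bar G\|\le\delta$. With $\xi_0=1-\delta\arctan q_0$, define

$$
\operatorname{Enc}(\zeta)=\xi_0+\pi\delta\Big\lfloor\frac{\zeta_1-\xi_0}{\pi\delta}\Big\rfloor+\delta\arctan\zeta_2,\qquad
\operatorname{Dec}(\xi)=\Big(\xi,\ \tan\frac{\xi-\xi_0}{\delta}\Big)^{\!\top},
$$

where the tangent is set to zero at its poles. Then
$$\operatorname{Dec}(1)=Z(0),\qquad |\operatorname{Dec}(\operatorname{Enc}\zeta)-\zeta|\le5\delta\quad(\zeta\in\mathbf R^2).$$
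Let $k(t,x)$ be the truncation to $[-1/\delta,1/\delta]$ of

$$e^{\beta t}\operatorname{Enc}\big(M(t)\operatorname{Dec}(e^{-\beta t}x)\big)-x.\tag{4.6}$$

Use the feedback $\kappa=(k(t,x)-g_1x-g_2y-g_4c)/g_5$, so that $G=k(t,x(t-))$. From any initial pair, the forward equation has a unique solution, constructed from jump to jump. It is square integrable because $k$ is bounded. The backward equation is then a linear BSDE. Hence $\kappa$ is determinate.

**Step 3** (*the decoding error*). Along the closed loop, put $\xi=e^{-\beta t}x$ and $\widehat Z=\operatorname{Dec}(\xi)$. The variable

$$R=2+\exp\big(2\sup|W|+T\big)+\sup|Z|+(1+M_*)^{N(T)}$$

has moments of all orders, bounded uniformly in $j$. We claim that on the event $\{4\delta R^5\le1\}$,

$$\sup_{[0,T]}|\widehat Z-Z|\le4\delta R^5,\tag{4.7}$$

and the truncation is never active. We argue by induction on the jumps.

Let $s$ be zero or the time of an untruncated jump, and suppose $|\widehat Z(s)-Z(s)|\le1$. Then $1+|\widehat Z(s)|\le R$. Until the next jump, $d\xi=\mu\xi\,dW$, so $|\xi(t)-\xi(s)|\le\delta^2R^2$. The addition formula gives

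$$|\tan(\varphi+\alpha)-\tan\varphi|\le2|\alpha|(1+\tan^2\varphi)\qquad\text{if }|\alpha|(1+|\tan\varphi|)\le\tfrac14.$$

Applying this with $|\alpha|\le\delta R^2$ yields $|\widehat Z(t)-\widehat Z(s)|\le3\delta R^4$.

An untruncated jump multiplies the error by at most $M_*$ and adds at most $5\delta$. So the largest error $d_i$ between the $i$th jump and the next satisfies $d_0\le3\delta R^4$ and $d_i\le M_*d_{i-1}+4\delta R^4$. Thus
$$d_i\le4\delta R^4(1+M_*)^i\le4\delta R^5\le1.$$

While this bound holds, (4.6) differs from (4.5) by at most $K\delta R^5$. Also $|G^j|\le KR\le K\delta^{-1/5}$. For small $\delta$ the truncation is therefore inactive, in particular at the next jump. This closes the induction and proves (4.7).

On the complementary event, $|G-G^j|\le\delta^{-1}+KR\le K\delta R^{10}$. Hence $\|G-G^j\|\le K\delta$, and (4.2) bounds the excess cost by $K\delta^2$. Take $\delta=|\mu|^{1/2}$ if $\mu\ne0$, and let $\delta\to0$ if $\mu=0$. This proves (i).

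**Step 4** (*the lower bound*). Let $\mathbf p\in\mathcal P_c$ be regular. Then $S=0$ in (3.5). Let $\Phi$ be the fundamental matrix of $A$, and put $\widehat D=\Phi^{-1}D\Phi$. If there are exactly two jumps $\tau_1<\tau_2$ before $T/2$, the optimal state at $\mu=0$ is

$$\zeta:=\bar X(T/2)=\Phi(T/2)\widehat D(\tau_2)\widehat D(\tau_1)X_0.\tag{4.8}$$

The Jacobian of (4.8) at $\tau=0$ is $\Psi_2\det\Phi(T/2)$, where, at time $0$,
$$\Psi_2=\det[DD_1X_0,\ D_1DX_0],\qquad D_1=\dot D+DA-AD.$$

Suppose $\Psi_2\ne0$. Then there is a compact box in $\{0<\tau_1<\tau_2<T/4\}$ on which (4.8) is a diffeomorphism and $|\zeta_1|\ge2r_0>0$. Let $E$ be the event that there are exactly two jumps before $T/2$ and their times lie in this box. Then $\mathbf P(E)>0$, and on $E$ the vector $\zeta$ is bounded and has a bounded planar density.

By Lemma 3.1, a determinate feedback places $X(T/2)$ on the graph of a Borel function $\theta$. Such a graph is Lebesgue null. So at $\mu=0$ no determinate feedback is optimal.

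Now let $\mu\ne0$. On $E$,
$$x(T/2)=x(T/4)\exp\big(\mu[W(T/2)-W(T/4)]+(\beta-\mu^2/2)T/4\big).$$
Conditionally on $\mathcal F_{T/4}$ and on $N$, the law of this variable has density at most $K/|\mu|$ on $\{|\xi|\ge r_0\}$. Both $E$ and $\zeta$ depend only on $N$. Thus, for $r\le r_0$, Fubini's theorem gives

$$
\mathbf P\big(E,\ |X(T/2)-\zeta|\le r\big)\le\frac K{|\mu|}\int_{|\xi|\le K}\mathbf P\big(E,\ |\zeta-(\xi,\theta(\xi))^\top|\le r\big)\,d\xi\le\frac{Kr^2}{|\mu|}.
$$

Choose $r^2$ to be a small multiple of $|\mu|$, so that the right side is at most $\mathbf P(E)/2$. Then $\|X(T/2)-\zeta\|^2\ge K^{-1}|\mu|$, with $K$ independent of the feedback. The optimal state at $\mathbf p^\mu$ is within $O(|\mu|)$ of $\zeta$ in $L^2$. Now (1.3) and (3.3) give the lower bound in (ii).

**Step 5** (*genericity*). Consider the decoupled problem

$$dx=(x(t-)+\eta u)\,dN,\qquad dy=-u\,dt+z\,dW+c\,d\widetilde N,\qquad y(T)=e^{-T}x(T),$$

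with $2J=\|z\|^2+\|c\|^2+\|u\|^2$. Setting $f_1=r$ and $b_2=b_4=g_2=g_4=-r$ makes the form in (A1) equal to $-rx^2+x(y+c)-r(y+c)^2$. For $r\ge1$ the resulting point is in $\mathcal P_c$. So our problem lies in the affine hull of $\mathcal P_c$.

At $\eta=0$, formula (3.6) applies with $m=e^{-t}2^{N(t)}$. Put $\psi=\rho e^{-t}$. With two jumps, the values of $u$ at $\tau_1-$, $\tau_2-$ and $T/2$ are

$$u_1=\int_0^{\tau_1}\psi,\qquad u_2=u_1-\psi(\tau_1)+2\int_{\tau_1}^{\tau_2}\psi,\qquad u_3=u_2-2\psi(\tau_2)+4\int_{\tau_2}^{T/2}\psi .$$

For small $\eta$ the point is regular. By smooth dependence on $\eta$, we have, in $C^1$ with respect to $\tau$,
$$\zeta_1=4+\eta(2u_1+u_2)+O(\eta^2),\qquad \zeta_2=4e^{-T/2}+\tfrac T2u_3+O(\eta).$$
At $\tau=0$,
$$\nabla(2u_1+u_2)=(\psi-\dot\psi,\ 2\psi),\qquad \nabla u_3=-(\psi+\dot\psi)(1,2).$$
Since $\psi(0)=\rho(0)$ and $\dot\psi(0)=\rho(0)^2-\rho(0)$, the Jacobian equals
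$$\eta\,T\rho(0)^3(\rho(0)-1)+O(\eta^2).$$
Hence $\Psi_2\neq0$ for small $\eta\ne0$. Lemma 3.2 completes the proof. ∎

## 5. A Linear Quadratic Example with Unbounded Loss

We now prove Theorem 2.3. Let $x^0$ be the forward state in (2.1). It is a positive martingale with $\mathbb E\,x^0(t)^2=e^{\nu t}$, and $x^0(t)$ is a function of $(W(t),N(t))$. Put

$$F=fw,\qquad Q=\|z\|^2+\|c\|^2+\varepsilon\|F\|^2 .$$

At $\mathbf p_\varepsilon$, the triangle inequality gives

$$\big|\sqrt{2J}-\sqrt Q\big|\le\sqrt\varepsilon\Big(e^{\nu/2}+\sqrt{\nu\min(2J,Q)}\Big).\tag{5.1}$$

**Step 1** (*the optimal cost and the upper bounds*). Put

$$r(t)=1+\varepsilon-t,\qquad L(t)=\int_0^t\frac{dx^0}{r},\qquad I_\varepsilon=\int_0^1\frac{\nu e^{\nu t}}{r(t)}dt\sim\nu e^\nu\log\frac1\varepsilon .$$

For any control, Itô's formula and the Cauchy-Schwarz inequality give

$$I_\varepsilon=\mathbb E[L(1)y(1)]=\mathbb E\int_0^1\Big(-LF+\frac{x^0(\sigma_1z+g_1c)}r\Big)dt\le\sqrt{QI_\varepsilon/\varepsilon}.$$

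Equality holds for $y(0)=1$, $F=-L(t-)$ and $(z,c)=\varepsilon x^0(t-)(\sigma_1,g_1)/r$. This choice is feasible, since
$$y(1)=1+\int_0^1\frac{1-t+\varepsilon}{r(t)}\,dx^0=x^0(1).$$
So $\min Q=\varepsilon I_\varepsilon$, and (5.1) gives the asymptotics of $J^*$.

Next, let $\vartheta(t)=e^{-(1-t)/\sqrt\varepsilon}$. The feedback $u=-(\dot\vartheta+1+\nu\vartheta)x$ is determinate, because the forward equation is autonomous. It produces $y=\vartheta x^0$ and $Q\le K\sqrt\varepsilon$.

To obtain integer controls, replace $u$ by $u^n=\lfloor u+\{nt\}\rfloor$, where braces denote the fractional part. This maps feedbacks of $(t,x)$ to feedbacks of $(t,x)$. We have $|u^n-u|\le1$. By periodic averaging, $u^n-u\to0$ weakly in $L^2(0,1)$ on almost every path. Hence $\chi_n(t)=\int_0^t(u^n-u)ds$ tends to zero boundedly.

The process $y^n-y+\chi_n$ solves a homogeneous linear BSDE with terminal value $\chi_n(1)$. Therefore $(z^n,c^n)\to(z,c)$ in $L^2$, and
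$$\limsup_n\sqrt{2J(u^n)}\le\sqrt{2J(u)}+\sqrt\varepsilon.$$
Both conclusions of this step thus hold for every $\mathbf U\supseteq\mathbf Z$.

**Step 2** (*a variance inequality*). Let $\varepsilon\le\frac14$ and $I=[1-\sqrt\varepsilon,1]$. Consider any solution of $dy=-F\,dt+z\,dW+c\,d\widetilde N$. For $t\in I$, put

$$\zeta_t=\mathbb E[\tanh y(t)\mid W(t),N(t)],\qquad d(t)=\|\tanh y(t)-\zeta_t\|.$$

The Efron-Stein inequality [18] bounds the variance of a function of independent variables by the sum of its expected conditional variances in each variable. Split $[0,t]$ into $n=\lceil t/\varepsilon\rceil\le2/\varepsilon$ equal intervals. Since $\zeta_t$ is symmetric in the corresponding noise increments,

$$\operatorname{Var}\zeta_t\le n\big\|\zeta_t-\mathbb E[\zeta_t\mid\mathcal F_{t-t/n}]\big\|^2\le\frac2\varepsilon\|\zeta_t-\tanh y(t-\varepsilon)\|^2 .$$

It follows that
$$\operatorname{sd}(\tanh y(1))\le\|y(1)-y(t)\|+\sqrt{2/\varepsilon}\,\|y(t)-y(t-\varepsilon)\|+\big(1+\sqrt{2/\varepsilon}\big)d(t).$$
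The equation for $y$ gives
$$\|y(1)-y(t)\|\le2\varepsilon^{-1/4}\sqrt Q,\qquad \int_I\|y(t)-y(t-\varepsilon)\|^2dt\le2\varepsilon Q.$$
Taking norms in $L^2(I)$, we obtain

$$\varepsilon^{1/4}\operatorname{sd}(\tanh y(1))\le4\sqrt Q+\big(1+\sqrt{2/\varepsilon}\big)\|d\|_{L^2(I)}.\tag{5.2}$$

**Step 3** (*the lower bounds*). Fix $\varepsilon$, let $\mathbf p_n\to\mathbf p_\varepsilon$ in $\mathcal P$, and take determinate feedbacks with bounded costs $J_n$. Their controls are bounded in $L^2$, and hence so are their solutions $w^n$. The forward SDE estimate gives $\mathbb E\sup|x^n-x^0|^2\to0$. In particular, $y^n(1)\to x^0(1)$ in $L^2$. We show that $\|d_n\|_{L^2(I)}\to0$ in each case of the theorem.

*(a) Suppose $\mathbf p_n=\mathbf p_\varepsilon$.* Then $d_n=0$ by Lemma 3.1.

*(b) Suppose the feedbacks are affine.* Then $y^n(t)=\alpha_n(t)x^n(t)+\alpha_n'(t)$. The slopes $|\alpha_n|=\operatorname{sd}(y^n)/\operatorname{sd}(x^n)$ are bounded on $I$ for large $n$. Hence $d_n(t)\le|\alpha_n(t)|\,\|x^n(t)-x^0(t)\|\to0$.

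*(c) Suppose $\sigma_1\neq0$.* Fix $s>0$ and $t\in I$ with $t+s<1$. Take two copies of the noise that are conditionally independent given $(W(t),N(t))$. Then
$$2d_n(t)^2=\mathbb E\big|\tanh y^n(t)-\tanh y^{n\prime}(t)\big|^2.$$

The two copies of $x^0$ agree at $t$ and have independent noise increments afterwards. With probability at least $1-2s$, neither Poisson process jumps in $[t,t+s]$. On that event the difference of the two copies of $x^0$ a.s. takes both signs there. So the copies of $x^n$ meet in $[t,t+s]$ with probability at least $1-2s-o(1)$.

At a meeting time the copies of $y^n$ agree, by (3.1). Consequently,
$$2d_n(t)^2\le4\,\mathbb E\sup_{t\le t'\le t+s}|y^n(t')-y^n(t)|^2+8s+o(1).$$
By Doob's inequality, the integral in $t$ of the expectation is $O(s)$, uniformly in $n$. Since $d_n\le1$, dominated convergence gives $\limsup_n\|d_n\|^2_{L^2(I)}=O(s)$. Now let $s\to0$.

In all three cases, (5.2) yields
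$$\liminf_n\sqrt{Q_n}\ge\tfrac14\varepsilon^{1/4}\operatorname{sd}(\tanh x^0(1)).$$
Inequality (5.1) holds along the sequence with an added $o(1)$. So for small $\varepsilon$ we get $\liminf J_n\ge2K^{-1}\sqrt\varepsilon$, where $K$ depends only on $(\sigma_1,g_1)$.

Case (a) gives the lower bound in (i). If (ii) or (iii) failed, there would be a sequence contradicting case (c) or (b), respectively. ∎

## 6. Concluding Remarks

For generic coefficients satisfying (A1) and (A2), the unconstrained optimum of (1.1) cannot be attained, or even approximated, by a determinate state feedback. Two optimal trajectories can pass through the same forward state with different backward states. Determinacy forbids this, and a small perturbation cannot remove the crossing. In a counting system the forward paths do not cross between jumps, so the missing information can be stored in $x$.

The lower bounds use a scalar forward state and uniqueness from every initial pair. We have not determined whether uniqueness from time zero alone would suffice. They also concern feedbacks without internal memory. A controller with auxiliary states can simulate the optimal trajectory.

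None of the proofs uses the maximum principle of [1], whose condition (4.17) can fail for indefinite weights. Take $x(0)=0$, $\sigma_5=f_1=h=1$, $l_3=2$, $l_5=-1$, all other constants zero, and $\mathbf U=\{0,1\}$. Then $z=(1+T-t)u$, so $\bar u=0$ is optimal and all adjoint processes vanish. At $u=1$ the condition reads $-\frac12\ge0$. The cause is that a spike variation also moves $z$, an effect identified by Hu [19].
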